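\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\st}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert_2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Breg}[2]{\mathrm{B}_f\left(#1\parallel #2\right)}
\newcommand{\xs}{\vc{x}^{\star}}
\newcommand{\xh}{\widehat{\vc{x}}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Analysis of Greedy Sparsity-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

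\begin{abstract}
Gradient Support Pursuit (GraSP) is a greedy method for minimizing a general cost function over sparse vectors. Bahmani, Raj, and Boufounos proved that it converges linearly to a neighborhood of the sparse optimum if the cost has a Stable Restricted Hessian (SRH) or a Stable Restricted Linearization (SRL). In this paper we give one short proof of both theorems. At a point, draw the line in the direction of the restricted gradient and measure its distance from the target. We show, with no assumption on curvature, that the error after an iteration is at most twice the sum of two such distances. SRH and SRL serve to bound that distance, and they give the same bound. The proof is self-contained and loses nothing in the constants. It admits condition numbers up to $7/5$ in both cases, whereas the original thresholds are about $1.366$ and $1.183$.
\end{abstract}

\section{Introduction}
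Many estimation problems in statistics and signal processing have far more unknowns than observations, and become tractable only because the unknown parameter is sparse. Greedy algorithms exploit this structure by working on a few coordinates at a time. Their theory was first developed for the squared error. An influential extension to general cost functions is the Gradient Support Pursuit (GraSP) of \citet{BRB13}, which comes with two accuracy theorems. One applies to smooth costs with a \emph{Stable Restricted Hessian} (SRH), and the other to possibly non-smooth costs with a \emph{Stable Restricted Linearization} (SRL).

The original proofs follow the analysis of CoSaMP by \citet{NT09}. They divide the coordinates into blocks and bound the effect of each block on itself and on the others. This is done once with Hessians and once more with Bregman divergences, and takes five propositions, six lemmas, and a corollary. Other analyses have appeared since, both for the squared error \citep[e.g.,][]{FR13,DNW13,TG17} and for general costs \citep[e.g.,][]{NNW14,CZ16}. As we explain in \S\ref{sec:bg}, these works do not recover the two theorems with their original hypotheses and constants.

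This paper proves both theorems from two inequalities. Let $\xs$ be the sparse target. Restrict the cost to the at most $4s$ coordinates involved in one iteration, and let $D(\vc y)$ be the distance from $\xs$ to the line through $\vc y$ in the direction of the gradient. If $\xh$ is the current estimate and $\vc b$ is the intermediate minimizer, then the next estimate $\vc b_s$ obeys
\[
\norm{\vc b_s-\xs}\le 2D(\xh)+2D(\vc b).
\]
This needs only the definition of the algorithm and the triangle inequality. The curvature conditions, with constant $7/5$, give
\[
D(\vc y)\le\tfrac16\norm{\vc y-\xs}+\text{(a term proportional to the gradient at }\xs).
\]
The second inequality is a statement about one well-conditioned subspace and involves no splitting into blocks.

\subsection*{Notation}
Table~\ref{tab:notation} collects our conventions, which follow \citet{BRB13}.

\begin{table}[ht]
\centering
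\caption{Symbols and conventions}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\supp(\vc v)$ & indices of the nonzero entries; $\vc v$ is $k$-sparse if there are at most $k$\\
$\vc v|_{\st U}$ & $\vc v$ with its entries outside $\st U$ set to zero\\
$\R^{\st U}$ & the subspace of vectors in $\R^p$ supported in $\st U$\\
$\vc v_k$ & $\vc v$ with only its $k$ largest entries in magnitude kept (ties arbitrary)\\
$\nabla f$ & the gradient, or a fixed restricted subgradient in the non-smooth case\\
$\vc H_f$ & the Hessian of $f$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Paper Outline}
Earlier analyses, and the ideas we take from them, are reviewed in \S\ref{sec:bg}. The algorithm, the conditions, and the theorems are stated in \S\ref{sec:alg}. An example in \S\ref{sec:example} separates SRH from global curvature bounds, and \S\ref{sec:conclusion} concludes. The complete proofs are in Appendices~\ref{app:smooth} and~\ref{app:nonsmooth}.

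\section{Background}\label{sec:bg}
To compare results we write $\mu$ for a restricted condition number and $\delta=(\mu-1)/(\mu+1)$ for the corresponding restricted isometry constant. The smooth theorem of \citet{BRB13} asserts the contraction factor $1/2$ at $\mu=(1+\sqrt3)/2$, that is, at $\delta\approx0.155$.

\subsection{Analyses for the Squared Error}
For the squared error GraSP is the CoSaMP algorithm of \citet{NT09}. Strong guarantees in this case are due to \citet[Theorem 6.27]{FR13}, with refinements by \citet{SL16} and \citet{ZL20}. These proofs compare the gradient on the two parts of a symmetric difference of supports, and they solve a quadratic inequality to control the least-squares step. In return they obtain better constants than ours for quadratic costs.

The arguments closest to ours are those of \citet{DNW13} and \citet{TG17}, who study CoSaMP for dictionaries and for unions of subspaces. They treat the selection of $2s$ directions as a best approximation problem. We borrow this idea from \citet[Lemma A.1]{DNW13} in inequality \eqref{eq:off} below. With exact projections, the contraction factors in these two works have the forms $4\delta\sqrt{(1+\delta)/(1-\delta)}$ and $4\delta/\sqrt{1-\delta^2}$. Both exceed $0.6$ at $\delta\approx0.155$. Our use of stationarity in \eqref{eq:on} is also familiar from the quadratic case \citep[see, e.g.,][]{F11}.

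\subsection{Analyses for General Cost Functions}
\citet{NNW14} analyze a stochastic version of the same iteration under restricted strong convexity and smoothness. With exact projections and uniform sampling their factor is $2\sqrt{\mu(\mu-1)}$, which equals $\sqrt2$ at $\mu=(1+\sqrt3)/2$. Moreover, their curvature bounds are global, while SRH bounds only a local ratio. \citet{CZ16} treat a graph-structured variant under SRL, but they import the block inequalities of \citet{BRB13} to do so.

For a different algorithm, \citet{YLZ13} assume that a restricted gradient step of fixed size is a contraction. A related condition for general operators is the Restricted Diagonal Property of \citet{DA20}. Our Propositions~\ref{pro:smooth} and~\ref{pro:nonsmooth} are contraction estimates of this kind, with a step size that depends on the point. For global curvature bounds the estimate, with factor $\delta$, is classical \citep[\S2.1]{N04}.

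Finally, we keep three devices from \citet{BRB13}: averaging the Hessian along a segment, combining four Bregman divergences, and comparing the pruned estimate with $\xs|_{\st T}$. Every step is proved here, and no result cited in this section is used in the proofs.

\section{Problem Formulation and Guarantees for GraSP}\label{sec:alg}
Given $f:\R^p\to\R$ and a sparsity level $s\geq 1$, the goal is to approximate a minimizer of $f$ over the $s$-sparse vectors. The guarantees below hold for \emph{every} $s$-sparse target $\xs$, and hence for such a minimizer.

\subsection{Algorithm Description}
GraSP starts from $\xh^{(0)}=\vc0$. From the current estimate $\xh=\xh^{(i)}$ it computes
\begin{align*}
\vc z&=\nabla f(\xh), & \st T&=\supp(\vc z_{2s})\cup\supp(\xh),\\
\vc b&=\arg\min\left\{f(\vc x):\vc x\in\R^{\st T}\right\}, & \xh^{(i+1)}&=\vc b_s.
\end{align*}
Thus every estimate is $s$-sparse and $|\st T|\le3s$. Both thresholding operations will be handled by the elementary fact that
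\begin{equation}\label{eq:best}
\norm{\vc v-\vc v_k}\le\norm{\vc v-\vc a}\qquad\text{for every $k$-sparse }\vc a.
\end{equation}

\subsection{Sparse Reconstruction Conditions}
We recall the two conditions of \citet{BRB13}.

\begin{dfn}[Stable Restricted Hessian]
Let $f$ be twice continuously differentiable. For $k$-sparse $\vc x$, let $A_k(\vc x)$ and $B_k(\vc x)$ be the supremum and the infimum of $\Del^{\mathrm T}\vc H_f(\vc x)\Del$ over unit vectors $\Del$ with $|\supp(\vc x)\cup\supp(\Del)|\le k$. The function has $\mu_k$-SRH if $1\le A_k(\vc x)/B_k(\vc x)\le\mu_k$ for every $k$-sparse $\vc x$.
\end{dfn}

In the non-smooth case, $\nabla f(\vc x)$ denotes a fixed choice of \emph{restricted subgradient}, that is, a vector for which the divergence
\[
\Breg{\vc y}{\vc x}=f(\vc y)-f(\vc x)-\ip{\nabla f(\vc x)}{\vc y-\vc x}
\]
is nonnegative whenever $\vc y-\vc x$ is $k$-sparse.

\begin{dfn}[Stable Restricted Linearization]
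For $k$-sparse $\vc x$, let $\alpha_k(\vc x)$ and $\beta_k(\vc x)$ be the supremum and the infimum of $\Breg{\vc x+\Del}{\vc x}/\norm{\Del}^2$ over $\Del\ne\vc0$ with $|\supp(\vc x)\cup\supp(\Del)|\le k$. The function has $\mu_k$-SRL if $\alpha_k(\vc x)/\beta_k(\vc x)\le\mu_k$ for every $k$-sparse $\vc x$.
\end{dfn}

\subsection{Main Theorems}
Let $\xs$ be any $s$-sparse vector, and let $\st I$ index the $3s$ entries of $\nabla f(\xs)$ that are largest in magnitude (all entries if $p<3s$).

\begin{thm}\label{thm:smooth}
Let $f$ be twice continuously differentiable and have $\mu_{4s}$-SRH with $\mu_{4s}\le7/5$. Assume that $B_{4s}(\vc x)\ge\epsilon>0$ for all $4s$-sparse $\vc x$. Then for every $i\ge0$,
\begin{equation}\label{eq:main}
\norm{\xh^{(i)}-\xs}\le\left(\frac7{15}\right)^{i}\norm{\xs}+\frac{9.4}{\epsilon}\norm{\nabla f(\xs)|_{\st I}}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:nonsmooth}
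Let $f$, not necessarily smooth, have $\mu_{4s}$-SRL with $\mu_{4s}\le7/5$. Assume that $\beta_{4s}(\vc x)\ge\epsilon>0$ for all $4s$-sparse $\vc x$. Then \eqref{eq:main} holds for every $i\ge0$.
\end{thm}

\begin{rem}
Theorems 1 and 2 of \citet{BRB13} assume $\mu_{4s}\le(1+\sqrt3)/2$ and $\mu_{4s}\le(3+\sqrt3)/4$, respectively. They conclude \eqref{eq:main} with $1/2$ in place of $7/15$ and $6+2\sqrt3$ in place of $9.4$. Both follow from the statements above, because
\[
\frac{3+\sqrt3}4<\frac{1+\sqrt3}2<\frac75,\qquad\frac7{15}<\frac12,\qquad 9.4<6+2\sqrt3.
\]
\end{rem}

\begin{rem}
Under either set of hypotheses the minimizer $\vc b$ exists. Indeed, the restriction of $f$ to $\R^{\st T}$ is continuous and is bounded below by $f(\vc0)+\ip{\nabla f(\vc0)}{\vc x}+\frac\epsilon2\norm{\vc x}^2$.
\end{rem}

\section{Example: A Cost Function with Unbounded Curvature}\label{sec:example}
Fix $\vc c\in\R^p$, write $r=\norm{\vc x-\vc c}$, and let $f(\vc x)=(1+r^2)^{7/6}$. Then
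\[
\vc H_f(\vc x)=\frac73(1+r^2)^{1/6}\left(\vc I+\frac{(\vc x-\vc c)(\vc x-\vc c)^{\mathrm T}}{3(1+r^2)}\right).
\]
Hence $f$ has $\frac43$-SRH of every order, with $\epsilon=7/3$, and both the original smooth theorem and Theorem~\ref{thm:smooth} apply. However, the curvature is unbounded along every coordinate axis. There is no finite restricted smoothness constant, and no gradient step of fixed size is a contraction. A proof at full strength must therefore allow the scale of the curvature to vary. Measuring the distance to a whole line does this automatically.

\section{Discussion and Conclusion}\label{sec:conclusion}
We have reduced the analysis of GraSP to one lemma about the algorithm and one proposition for each curvature condition. These three statements replace the twelve of the original analysis. The proof does not split supports into differences and intersections, estimate off-diagonal blocks, invert a matrix, or solve a quadratic inequality.

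The saving comes from analyzing the iteration before any curvature assumption is made. Lemma~\ref{lem:step} contains no step size, condition number, or noise term, so it serves for both theorems. In particular, the stricter threshold originally imposed on non-smooth costs is unnecessary. We chose $7/5$ because it keeps the arithmetic short, and we do not claim that it is the best possible constant.

\appendix
\section{Iteration Analysis for Smooth Costs}\label{app:smooth}
Fix one iteration and put $\st U=\st T\cup\supp(\xs)$. Then $|\st U|\le4s$, and $\R^{\st U}$ contains $\xh$, $\vc b$, and $\xs$. For $\vc y\in\R^{\st U}$ define
\[
\vc g(\vc y)=\nabla f(\vc y)|_{\st U},\qquad D(\vc y)=\min_{t\in\R}\norm{\vc y-t\,\vc g(\vc y)-\xs}.
\]
Proposition~\ref{pro:smooth} will give the bound on $D$, and Lemma~\ref{lem:step} bounds the new error in terms of $D$.

\begin{pro}\label{pro:smooth}
Suppose that $B_{4s}\ge\epsilon$ and $A_{4s}\le\mu B_{4s}$ on $\R^{\st U}$. Let $\vc y\in\R^{\st U}$, $\Del=\vc y-\xs$, and $\Del'=\vc g(\vc y)-\vc g(\xs)$. Then for some $m\ge\epsilon$,
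\begin{equation}\label{eq:secant}
\norm{\Del'-\tfrac{\mu+1}2\,m\Del}\le\tfrac{\mu-1}2\,m\norm{\Del}.
\end{equation}
\end{pro}
\begin{proof}
Let $\vc H(\tau)$ be the $\st U\times\st U$ submatrix of $\vc H_f(\xs+\tau\Del)$, and let $\lambda(\tau)$ be its least eigenvalue, which is continuous in $\tau$. The eigenvalues of $\vc H(\tau)$ lie between the values of $B_{4s}$ and $A_{4s}$ at $\xs+\tau\Del$. Hence $\lambda(\tau)\ge\epsilon$ and $\lambda(\tau)\vc I\preceq\vc H(\tau)\preceq\mu\lambda(\tau)\vc I$. The symmetric matrix $\vc M=\int_0^1\vc H(\tau)\,\mathrm d\tau$ therefore has its spectrum in $[m,\mu m]$, where $m=\int_0^1\lambda(\tau)\,\mathrm d\tau\ge\epsilon$. Since $\Del'=\vc M\Del$ in $\R^{\st U}$, \eqref{eq:secant} follows.
\end{proof}

\begin{lem}\label{lem:step}
If $\nabla f(\vc b)|_{\st T}=\vc0$, then
\[
\norm{\vc b-\xs}\le2D(\xh)+D(\vc b)\qquad\text{and}\qquad\norm{\vc b_s-\xs}\le2D(\xh)+2D(\vc b).
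\]
\end{lem}
\begin{proof}
Let $\vc u=\xh-t\,\vc g(\xh)$ and $\vc w=\vc b-t'\vc g(\vc b)$ attain $D(\xh)$ and $D(\vc b)$. By hypothesis $\vc w|_{\st T}=\vc b$, so
\begin{equation}\label{eq:on}
\norm{\vc b-\xs|_{\st T}}\le\norm{\vc w-\xs}=D(\vc b).
\end{equation}
The vectors $\xh$ and $\vc z_{2s}$ vanish outside $\st T$. Since $\st T\subseteq\st U$, the vector $t\,\vc z_{2s}$ consists of $2s$ largest entries of $t\,\vc g(\xh)=t\,\vc z|_{\st U}$. Applying \eqref{eq:best} with the $2s$-sparse vector $\xh-\xs$ gives
\begin{equation}\label{eq:off}
\norm{\vc u|_{\st T^c}}\le\norm{t\,\vc g(\xh)-t\,\vc z_{2s}}\le\norm{t\,\vc g(\xh)-(\xh-\xs)}=D(\xh).
\end{equation}
The first claim now follows from the decomposition
\[
\vc b-\xs=\left(\vc b-\xs|_{\st T}\right)+(\vc u-\xs)|_{\st T^c}-\vc u|_{\st T^c}.
\]
The second follows from the first, because $\norm{\vc b-\vc b_s}\le\norm{\vc b-\xs|_{\st T}}\le D(\vc b)$ by \eqref{eq:best} and \eqref{eq:on}.
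\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $\nu=\frac2{\sqrt3\,\epsilon}\norm{\nabla f(\xs)|_{\st I}}$. The $3s$ largest entries of a $4s$-sparse vector carry at least three quarters of its squared norm, so $\norm{\vc g(\xs)}\le\epsilon\nu$. Apply \eqref{eq:secant} with $\mu=7/5$ and take $t=5/(6m)\le5/(6\epsilon)$. For every $\vc y\in\R^{\st U}$ we obtain
\begin{equation}\label{eq:D}
D(\vc y)\le\norm{\Del-t\Del'}+t\norm{\vc g(\xs)}\le\tfrac16\norm{\vc y-\xs}+\tfrac56\nu.
\end{equation}
Since $\vc b$ minimizes $f$ on $\R^{\st T}$, we have $\nabla f(\vc b)|_{\st T}=\vc0$, and Lemma~\ref{lem:step} applies. Its first claim and \eqref{eq:D} give $6D(\vc b)\le2D(\xh)+D(\vc b)+5\nu$, that is, $D(\vc b)\le\frac25D(\xh)+\nu$. Its second claim and \eqref{eq:D} then give
\[
\norm{\vc b_s-\xs}\le\tfrac{14}5D(\xh)+2\nu\le\tfrac7{15}\norm{\xh-\xs}+\tfrac{13}3\nu.
\]
The number $\nu$ is the same in every iteration. Starting from $\xh^{(0)}=\vc0$ and summing the geometric series, we get
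\[
\norm{\xh^{(i)}-\xs}\le\left(\tfrac7{15}\right)^i\norm{\xs}+\tfrac{65}8\nu.
\]
This proves \eqref{eq:main}, as $\frac{65}8\cdot\frac2{\sqrt3}<9.4$.
\end{proof}

\section{Iteration Analysis for Non-Smooth Costs}\label{app:nonsmooth}
The proof of Theorem~\ref{thm:smooth} used two facts about $f$: inequality \eqref{eq:secant} and the identity $\nabla f(\vc b)|_{\st T}=\vc0$. We keep the same notation and verify both under SRL.

\begin{pro}\label{pro:nonsmooth}
The conclusion of Proposition~\ref{pro:smooth} also holds if $\beta_{4s}\ge\epsilon$ and $\alpha_{4s}\le\mu\beta_{4s}$ on $\R^{\st U}$.
\end{pro}
\begin{proof}
Put $m=\beta_{4s}(\xs)+\beta_{4s}(\vc y)\ge\epsilon$. We may assume $\Del\ne\vc0$. Take any $\vc v\in\R^{\st U}$ with $\norm{\vc v}=\norm{\Del}$, and let $\vc q^{\pm}=\frac12(\xs+\vc y\pm\vc v)$. These points lie in $\R^{\st U}$ and satisfy
\[
\vc q^+-\xs=\vc y-\vc q^-=\tfrac12(\Del+\vc v),\qquad\vc q^--\xs=\vc y-\vc q^+=\tfrac12(\Del-\vc v).
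\]
On $\R^{\st U}$ the function $\vc q\mapsto\Breg{\vc q}{\xs}-\Breg{\vc q}{\vc y}$ is affine with gradient $\Del'$, because $f(\vc q)$ cancels. Its increment from $\vc q^-$ to $\vc q^+$ is
\begin{align*}
\ip{\Del'}{\vc v}&=\Breg{\vc q^+}{\xs}+\Breg{\vc q^-}{\vc y}-\Breg{\vc q^-}{\xs}-\Breg{\vc q^+}{\vc y}\\
&\le\tfrac{\mu m}4\norm{\Del+\vc v}^2-\tfrac m4\norm{\Del-\vc v}^2\\
&=\tfrac{\mu+1}2\,m\ip{\Del}{\vc v}+\tfrac{\mu-1}2\,m\norm{\Del}^2.
\end{align*}
Move the inner product to the left side, maximize over $\vc v$, and divide by $\norm{\Del}$ to obtain \eqref{eq:secant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
Let $\vc h=\nabla f(\vc b)|_{\st T}$. Since $\vc b$ minimizes $f$ on $\R^{\st T}$, for every $t>0$ we have
\[
0\le f(\vc b-t\vc h)-f(\vc b)\le\left(-t+\alpha_{4s}(\vc b)\,t^2\right)\norm{\vc h}^2.
\]
As $\alpha_{4s}(\vc b)\le\frac75\beta_{4s}(\vc b)$ is finite, taking $t$ small forces $\vc h=\vc0$. The proof of Theorem~\ref{thm:smooth} now applies unchanged, with Proposition~\ref{pro:nonsmooth} supplying \eqref{eq:secant}.
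\end{proof}

\end{document}
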